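# $L^p(\mathbb R^d)$ Approximation Capability of Incremental Neural Networks with Random Hidden Units: Counterexamples for $p\ne2$ and the Sharp Penalty Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract** An incremental network draws its hidden units independently from a distribution of full support, gives each new unit the output weight that minimizes the error, and never changes that weight again. For radial basis function (RBF) units and translation and dilation invariant (TDI) units, this procedure converges almost surely in $L^2(\mathbb R^d)$. We prove that it can fail in $L^p(\mathbb R^d)$ for every $p\in(1,\infty)$ other than $2$, and we determine which power penalties repair it. Let the weight $\beta$ of the $n$-th unit $g_n$ minimize $\|e_{n-1}-\beta g_n\|_p^p+\lambda\|\beta g_n\|_p^q$, where $e_{n-1}$ is the current residual, $\lambda\ge0$ and $q>1$. If $p=2$, or if $\lambda>0$ and $q\le\min\{p,2\}$, the network converges almost surely to every target, for every activation that gives non-zero units in $L^p(\mathbb R^d)$. In all other cases we construct a target and a smooth, strictly positive sampling density for which convergence fails almost surely. The counterexamples use an indicator activation, with TDI units in every dimension and RBF units in dimension one.

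**Keywords** approximation; incremental feedforward neural networks; random hidden units; RBF neural networks; TDI neural networks; line search; regularization.

**MR Subject Classification** 41A30; 41A65; 68T07

## 1. Introduction

The classical approximation theorems for neural networks say that certain families of network functions are dense [1–5]. A constructive theory asks for more, namely a simple rule that builds the approximating network. We consider networks with RBF or TDI hidden units,

$$g_i(x)=g\Big(\frac{\|x-\mathbf a_i\|_{\mathbb R^d}}{b_i}\Big)\qquad\text{or}\qquad g_i(x)=g(\mathbf A_ix+\Theta_i), \tag{1}$$

where $\mathbf a_i,\Theta_i\in\mathbb R^d$, $b_i>0$, and $\mathbf A_i$ is a nonsingular diagonal matrix. For a target $f$, the network function and the residual are

$$f_n=\sum_{i=1}^n\beta_ig_i,\qquad e_n=f-f_n. \tag{2}$$

Huang, Chen and Siew [6] proposed drawing each new unit at random and choosing only its output weight, so as to minimize the $L^2$ error on a compact set. Long, Li and Nan [7] treated the whole space. Their theorem states that $f_n\to f$ almost surely in $L^2(\mathbb R^d)$ whenever the units are non-zero and square integrable. They also recorded that TDI networks are dense in every $L^p(\mathbb R^d)$, $1<p<\infty$ [7, Lemma 2.7], but used only the case $p=2$. This raises the question whether density is what makes the random construction succeed, or whether the quadratic error is essential.

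For $p=2$ the construction is the randomized Kaczmarz algorithm. Kwapień and Mycielski [8] studied Kaczmarz's algorithm in infinite dimension, Griebel and Oswald [9] obtained rates for a version that rescales the old weights, and Dereziński and Dong [10] recently found the optimal last-iterate rate for linear systems. Wang and Li [11] gave a non-convergence result that is conditional on assumptions about the residual sequence itself. In $L^p$, Ganichev and Kalton [12] proved that error-minimizing weights give convergence when the units are chosen by the weak dual greedy rule; see the survey [13]. We know of no corresponding result for independent random units when $p\ne2$.

We answer the question for the whole family of rules

$$\beta_n=\operatorname*{arg\,min}_{\beta\in\mathbb R}\Big\{\|e_{n-1}-\beta g_n\|_p^p+\lambda\|\beta g_n\|_p^q\Big\},\qquad 1<p<\infty,\quad\lambda\ge0,\quad q>1. \tag{3}$$

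The rule of [6, 7] is the case $p=2$, $\lambda=0$. We prove that almost sure convergence holds for all activations, sampling distributions of full support and targets if

$$p=2,\qquad\text{or}\qquad\lambda>0\ \text{ and }\ q\le\min\{p,2\}. \tag{4}$$

We also prove that (4) is necessary, for TDI networks in every dimension and for RBF networks on the line. Thus, when $p\neq2$, choosing the best weight at every step can leave almost all of the error in place forever, whereas an arbitrarily small penalty of the right order ensures convergence.

The sufficiency proof combines a subsequence argument in the spirit of Jones [14] with Pisier's martingale inequality [15]. The counterexample moves the residual to infinity by many steps that nearly preserve its norm. That idea is familiar from divergent products of projections [16, 17], where the order of the steps is prescribed. Here the units are independent and identically distributed, so every kind of step keeps recurring. The main new ingredient is a switch, stored in the target, which uses the non-constant second derivative of $|y|^p$ to make a group of units ineffective after it has done its work.

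Section 2 contains the definitions and auxiliary lemmas. The two theorems are stated and proved in Section 3, and Section 4 summarizes them.

## 2. Definitions and lemmas

Throughout, $1<p<\infty$, $\|\cdot\|$ is the norm of the real space $L^p=L^p(\mathbb R^d)$, and $\langle u,v\rangle=\int uv\,dx$. The Lebesgue measure of $A$ is $|A|$, and a prime on an exponent denotes the conjugate exponent. We put

$$r=\min\{p,2\},\qquad s=\frac1{p-1},\qquad\psi(y)=|y|^{p-1}\operatorname{sgn}y .$$

We set $\kappa=\min\{q,r\}$ if $\lambda>0$, and $\kappa=r$ if $\lambda=0$. The letters $c,C,\gamma$ denote positive constants that may change from line to line.

**Definition 2.1** *An activation $g$ is admissible if the units (1) are non-zero elements of $L^p$. The sequence $\{g_n\}$ is randomly generated if its parameters are independent and have a common distribution that gives positive probability to every nonempty open set of parameters.*

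The following lemma is a form of the density statements in [5] and [7, Lemma 2.7]. We include a proof that covers both kinds of units.

**Lemma 2.2** *Let $g$ be admissible and $\{g_n\}$ randomly generated. If $\phi\in L^{p'}$ and $\langle\phi,g_1\rangle=0$ almost surely, then $\phi=0$.*

**Proof** A unit depends continuously in $L^p$ on its parameters. Hence $\phi$ annihilates the closed complex span $\mathcal M$ of all units, and it suffices to show that $\mathcal M$ is the whole space.

Regard $g$ as a function on $\mathbb R^d$. In the TDI case let $\Gamma$ be the group of nonsingular diagonal matrices and $O=\{\xi:\xi_1\cdots\xi_d\ne0\}$. In the RBF case let $\Gamma$ consist of the positive multiples of orthogonal matrices and $O=\mathbb R^d\setminus\{0\}$. Then $\mathcal M$ is invariant under translations and under $\Gamma$, and $\Gamma$ acts transitively on $O$.

The functions with Fourier transform in $C_c^\infty(O)$ are dense in both $L^p$ and $L^{p'}$. Indeed, smooth cutoffs to the frequencies $|\xi_i|\le\delta$ tend strongly to zero on these spaces as $\delta\to0$. In particular, the distribution $\hat g$ does not vanish on $O$.

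For $\chi\in C_c^\infty(\Gamma)$, the function $\int_\Gamma\chi(A)g(A\,\cdot)\,dA$ belongs to $\mathcal M$. Its Fourier transform is smooth on $O$ by transitivity, and is not identically zero there if $\chi$ is sufficiently far along an approximate identity. Thus, for each $\xi\in O$, some element of $\mathcal M$ has a Fourier transform that is smooth on $O$ and non-zero at $\xi$. Since $\mathcal M$ is closed under convolution with Schwartz functions, a partition of unity shows that it contains every function with Fourier transform in $C_c^\infty(O)$. □

**Lemma 2.3** ([15]) *Let $\xi_n$ be $L^p$-valued martingale differences. Since $1<\kappa\le\min\{p,2\}$, we have $\mathbb E\|\sum_{n\le N}\xi_n\|^\kappa\le C\sum_{n\le N}\mathbb E\|\xi_n\|^\kappa$. Consequently, $\sum\xi_n$ converges in norm almost surely if $\sum\mathbb E\|\xi_n\|^\kappa<\infty$.*

For $e,h\in L^p$ define

$$Q(e,h)=\int_{\{h\neq0\}}(|e|+|h|)^{p-2}h^2\,dx .$$

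If $\|e\|\le F$, then

$$Q(e,h)\le C(p,F)\|h\|^r\qquad\text{for }\|h\|\le1. \tag{5}$$

This follows from a pointwise estimate when $p\le2$ and from Hölder's inequality when $p>2$. We also have the standard inequalities

$$cQ(e,h)\le\|e-h\|^p-\|e\|^p+p\langle\psi(e),h\rangle\le CQ(e,h). \tag{6}$$

They hold pointwise, by homogeneity, strict convexity and Taylor's formula.

**Lemma 2.4** *Let $\|e\|\le F$ and $h\ne0$. Let $\beta$ minimize $\|e-\beta h\|^p+\lambda\|\beta h\|^q$, and let $\beta^0$ be the minimizer without the penalty. Put $\Delta=\|e\|^p-\|e-\beta h\|^p$ and $\varphi=\langle\psi(e),h\rangle$. Then $\beta$ lies between $0$ and $\beta^0$, and*

$$cQ(e,\beta h)+\lambda\|\beta h\|^q\le\Delta\le p\beta\varphi, \tag{7}$$

$$\Delta\ge p\tau\varphi-CQ(e,\tau h)-\lambda\|\tau h\|^q\qquad(\tau\in\mathbb R), \tag{8}$$

$$\Delta\ge c\big(|\varphi|/\|h\|\big)^{\kappa'}. \tag{9}$$

*The constants depend only on $p,q,\lambda,F$.*

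**Proof** The two terms being minimized are convex, with minima at $\beta^0$ and $0$. This gives the first assertion. The first-order condition is

$$p\langle\psi(e-\beta h),h\rangle=\lambda q\|h\|^q|\beta|^{q-1}\operatorname{sgn}\beta. \tag{10}$$

Apply (6) to the pair $(e-\beta h,-\beta h)$, and use (10) and $Q(e-\beta h,\beta h)\asymp Q(e,\beta h)$. This gives the lower bound in (7). The upper bound follows from convexity.

Comparing $\beta$ with $\tau$ and using (6) gives (8). For (9), assume $\|h\|=1$ and take $\tau=c_1|\varphi|^{\kappa'-1}\operatorname{sgn}\varphi$, with $c_1$ small enough that $|\tau|\le1$. By (5) and (8), $\Delta\ge(pc_1-Cc_1^\kappa)|\varphi|^{\kappa'}$, and the coefficient is positive for small $c_1$. □

The last lemma is a discrete version of the classical principle of countercurrent heat exchange.

**Lemma 2.5** *Divide each of two disjoint unit intervals into $m$ equal cells. Start with the function equal to $1$ on the first interval and $0$ on the second. For $(\mu,\nu)\in\{1,\dots,m\}^2$, in lexicographic order, replace the values on cell $\mu$ of the first interval and cell $\nu$ of the second by their mean. On the second interval, the final function is within $m^{-1/2}$ of $1$ in $L^1$.*

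**Proof** Let $h(\mu,\nu)$ be the mean formed at step $(\mu,\nu)$. Then

$$h(\mu,\nu)=\tfrac12h(\mu,\nu-1)+\tfrac12h(\mu-1,\nu),\qquad h(\mu,0)=1,\quad h(0,\nu)=0.$$

Thus $h(\mu,\nu)$ is the probability that a fair coin shows $\nu$ heads before $\mu$ tails. The number $Y$ of heads before the $m$-th tail has mean $m$ and variance $2m$. The $L^1$ distance in question is

$$\frac1m\sum_{\nu=1}^m\mathbb P(Y<\nu)=\frac{\mathbb E(m-Y)_+}{m}=\frac{\mathbb E|Y-m|}{2m}\le m^{-1/2}.\qquad\square$$

## 3. Main results and proofs

The weights are always given by (3). We write $\Delta_n=\|e_{n-1}\|^p-\|e_n\|^p$, and $\mathbb E_n$ for conditional expectation given the first $n$ draws. By (7), $\|e_n\|$ is nonincreasing, and

$$\sum_n\Delta_n\le\|f\|^p. \tag{11}$$

**Theorem 3.1** *Suppose that (4) holds. For RBF or TDI units with any admissible activation, any randomly generated sequence $\{g_n\}$ and any $f\in L^p(\mathbb R^d)$, we have $\|f-f_n\|\to0$ with probability one.*

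**Proof** Put $u_n=g_n/\|g_n\|$, $t_n=\beta_n\|g_n\|$ and $\phi_n=\psi(e_n)$. If $\mu$ is the law of $u_1$, define

$$N(\phi)=\Big(\int|\langle\phi,u\rangle|^{\kappa'}d\mu(u)\Big)^{1/\kappa'},\qquad\phi\in L^{p'}.$$

Under (4), either $\lambda>0$ and $\kappa=q$, or $p=\kappa=2$. In both cases (7) and (9) give

$$\Delta_n\ge c|t_n|^\kappa,\qquad\Delta_n\ge c|\langle\phi_{n-1},u_n\rangle|^{\kappa'}. \tag{12}$$

By (11), the series $\sum\mathbb E|t_n|^\kappa$ and $\sum\mathbb EN(\phi_n)^{\kappa'}$ converge.

Let $\bar u_n=\mathbb E_{n-1}(t_nu_n)$ and $M_n=\sum_{i\le n}(t_iu_i-\bar u_i)$. By Lemma 2.3, almost surely $M_n$ converges in norm. Also, almost surely,

$$A:=\sum_n\mathbb E_{n-1}|t_n|^\kappa<\infty,\qquad\sum_nN(\phi_n)^{\kappa'}<\infty.$$

Fix an outcome with these three properties.

The sequence $\phi_n$ is bounded in $L^{p'}$. By Fatou's lemma, each of its weak limit points $\phi$ satisfies $N(\phi)=0$. Lemma 2.2 therefore shows that $\phi_n\to0$ weakly, and so $\langle\phi_n,f-M_n\rangle\to0$.

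Each $\bar u_i$ is an integral with respect to the same measure $\mu$. Hölder's inequality gives $|\langle\phi,\bar u_i\rangle|\le N(\phi)(\mathbb E_{i-1}|t_i|^\kappa)^{1/\kappa}$ simultaneously for all $\phi\in L^{p'}$. Hence

$$\|e_n\|^p=\langle\phi_n,f-M_n\rangle-\sum_{i\le n}\langle\phi_n,\bar u_i\rangle\le o(1)+A^{1/\kappa}\big(nN(\phi_n)^{\kappa'}\big)^{1/\kappa'}.$$

Since $\sum N(\phi_n)^{\kappa'}$ converges, the last term tends to zero along a subsequence. As $\|e_n\|$ is monotone, $\|e_n\|\to0$. □

**Remark 3.2** For $p=2$ and $\lambda=0$ this is the statement of [7]. The proof there extracts a norm-convergent subsequence from the bounded sequence $\{e_n\}$, which boundedness alone does not allow. The argument above avoids that step. It uses only (12) and Lemma 2.2, so it also applies to the explicit weights

$$\beta_n=\eta\,\|g_n\|^{-r'}|\varphi_n|^{r'-1}\operatorname{sgn}\varphi_n,\qquad\varphi_n=\langle\psi(e_{n-1}),g_n\rangle.$$

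By (5) and (6), these satisfy (12) with $\kappa=r$ when $\eta>0$ is small enough in terms of $p$ and $\|f\|$.

**Theorem 3.3** *Suppose that (4) fails, that is, $p\ne2$ and either $\lambda=0$ or $q>\min\{p,2\}$. Consider TDI units with $g=\mathbf 1_{[-1,1]^d}$ and any $d\ge1$, or RBF units with $g=\mathbf 1_{[0,1]}$ and $d=1$. For every $\delta\in(0,1)$ there are a bounded target $f\in L^p(\mathbb R^d)$ and a strictly positive $C^\infty$ sampling density on the parameter space such that*

$$\mathbb P\Big(\lim_n\|f-f_n\|>0\Big)=1,\qquad\mathbb P\Big(\lim_n\|f-f_n\|\ge(1-\delta)\|f\|\Big)\ge1-\delta.$$

**Proof** The units are the indicators of boxes with sides parallel to the axes. We identify an interval $I$ with the box $I\times[0,1]^{d-1}$, so that all dimensions are treated together.

The network will carry out the exchange of Lemma 2.5 again and again, moving a pulse to the right. Each averaging operation is performed by four very long intervals, called wires. How fast their weights can change depends on the integral of $|e_n|^{p-2}$ over the long regions that they cover. A rarely drawn unit, called a trigger, greatly increases this integral and thereby ends the operation.

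**Step 1. Parameters.** If $\lambda=0$, set $q=3$. Then in all cases $q>r$ and $\kappa=r$. Choose $\alpha\in(0,1/p)$ so that $\sigma=s+\alpha(1-s)$ satisfies

$$\sigma>\alpha+r'(1/p-\alpha),\qquad\sigma>\alpha r',\qquad\sigma>q'/p. \tag{13}$$

This is possible. If $p<2$, the first right-hand side equals $\sigma-\alpha$, and the other two inequalities hold for small $\alpha$, because $\sigma\to s=r'/p$ as $\alpha\to0$. If $p>2$, then $\sigma-2\alpha=s(1-p\alpha)>0$, and the other two inequalities hold for $\alpha$ near $1/p$, because $\sigma\to2/p$.

Define

$$L_k=e^{k^{12}},\quad V_k=L_k^\alpha,\quad S_k=L_k^\sigma=L_k^sV_k^{1-s},\quad K_k=e^{k^{11.5}},\quad H_k=S_ke^{k^{11.25}},\quad\zeta_k=e^{-k},$$

$$(U_k,\varepsilon_k)=\begin{cases}(V_kK_k,\ e^{-k}),&p>2,\\ (V_k/K_k,\ e^{-k^{11.75}}),&p<2,\end{cases}\qquad\rho_k=\frac{\varepsilon_k}{|V_k-U_k|}.$$

Let $m_k$ be the power of two in $[k^4,2k^4)$, so that $m_k$ divides $m_{k+1}$. Note that $L_{k+2}/L_k=e^{O(k^{11})}$. This ratio, $K_k$, $1/\varepsilon_k$ and $1/\zeta_k$ are all $L_k^{o(1)}$, and $\rho_k=L_k^{-\alpha+o(1)}$.

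The construction uses the indices $k\ge k_0$, where $k_0$ is sufficiently large. All constants below depend only on $p,q,\lambda$. Asymptotic notation refers to $k\to\infty$ and is uniform in $k_0$, the time and the outcome.

**Step 2. The target.** Divide the positive half-line into consecutive intervals

$$Z_{k_0},\ X_{k_0},\ Z_{k_0+1},\ X_{k_0+1},\ \dots$$

The *site* $X_k$ consists of unit intervals $X_{k,i}$, $k_0\le i\le k$. We call $i$ the *track*.

*Stage* $k$ is the following list of *phases*. For each track $i\le k$ in turn, divide $X_{k,i}$ and $X_{k+1,i}$ into $m_k$ equal cells, and list the $m_k^2$ pairs of cells as in Lemma 2.5. Each pair is one phase, so the stage has at most $4k^9$ phases. Number all phases consecutively, stage after stage, by $j=1,2,\dots$. Denote the cells of phase $j$ by

$$I_j=[x_j,x_j']\subset X_k,\qquad J_j=[\xi_j,\xi_j']\subset X_{k+1}.$$

The interval $Z_k$ consists of *blocks* of length $L_k$. The first is called the *buffer*. It is followed by two blocks $G_j,G_j'$ for each phase $j$ of stage $k$, in order. In each block $G\subset Z_k$ choose disjoint intervals $P_G,R_G$ with

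$$|P_G|\rho_k^{p-1}=U_k,\qquad|R_G|\rho_k^{p-1}=|V_k-U_k|.$$

Their lengths are $L_k^{\alpha p+o(1)}=o(L_k)$. Also $|R_G|\rho_k^p=\varepsilon_k$ and $|P_G|\rho_k^p\le2\varepsilon_k$.

Put $a_{k_0}=1$ and $a_i=i^{-2}$ for $i>k_0$. Define

$$f=a_i\ \text{ on }X_{i,i},\qquad f=\rho_k\ \text{ on }P_G,\qquad f=\rho_k\operatorname{sgn}(V_k-U_k)\ \text{ on }R_G\qquad(G\subset Z_k),$$

and $f=0$ elsewhere. Then $|f|\le1$, and $\|f\|\to1$ as $k_0\to\infty$. We may assume $\|f\|\le2$. For every function $e$ of norm at most $2$, in particular for every residual,

$$\int_A|e|^{p-1}dx\le C|A|^{1/p}. \tag{14}$$

We write $\Phi_n(A)=\int_A\psi(e_n)\,dx$.

**Step 3. The sampling density.** Phase $j$ has two *short wires* and two *long wires*,

$$[\min G_j,x_j],\quad[\min G_j',x_j']\qquad\text{and}\qquad[\min G_j,\xi_j],\quad[\min G_j',\xi_j'].$$

The function $\mathbf 1_{I_j}-\mathbf 1_{J_j}=\mathbf 1_{[x_j,\xi_j]}-\mathbf 1_{[x_j',\xi_j']}$ is a signed sum of their four indicators. The *trigger* of phase $j$ is $R_{G_j'}$. If $j$ belongs to stage $k$, both long wires contain $G_j'$ and all of $Z_{k+1}$.

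Starting with $w_0=1$, define for each phase $j$ of stage $k$

$$w_j=\zeta_k^8w_{j-1},\qquad\pi_j=\zeta_k^4w_j/S_{k+1}.$$

Then $\sum_j(4w_j+\pi_j)<1/2$, and

$$w_j\ge e^{-Ck^{11}},\qquad\pi_j/\pi_{j-1}\le\zeta_k^8,\qquad w_j/\pi_{j-1}\le\zeta_k^4S_{k+1}, \tag{15}$$

the last two inequalities being for $j>1$.

For each wire or trigger $W$ of stage $k$, choose a boundary layer $E_W\subset W$ of measure at most $e^{-L_k}$. Choose a $C_c^\infty$ probability density on the parameter space all of whose boxes $\widetilde W$ satisfy $W\setminus E_W\subset\widetilde W\subset W$. We call these boxes *copies* of $W$. Give this density mass $w_j$ if $W$ is a wire of phase $j$, and mass $\pi_j$ if it is the trigger. Let $E=\bigcup_WE_W$.

The remaining mass goes to a smooth, strictly positive *background* density. Let $\Pi_k$ be the open half-space to the right of $\min Z_k$. We require, for every $k$, that a single draw be a background box meeting $\Pi_k$ with probability at most $\zeta_k/H_k$.

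To arrange this, take a locally finite family of $C_c^\infty$ probability densities $\chi_l$, $l\ge1$, whose sum is positive everywhere. The boxes of $\chi_l$ meet only finitely many $\Pi_k$. Give $\chi_l$ a positive mass that is at most $2^{-l-1}$, and at most $2^{-l-1}\zeta_k/H_k$ for each of those $k$. Put what is left on a $C_c^\infty$ density whose boxes lie to the left of $0$.

The whole mixture is locally finite, so its density is smooth and strictly positive. We regard each draw as first selecting a component of the mixture and then a box. Let $T_j$ be the first time the trigger of phase $j$ is drawn, and put $T_0=0$. Finally, put $D_n=\mathbb E_n\Delta_{n+1}$. By (11),

$$\sum_n\Delta_n\le2^p,\qquad\sum_n\mathbb ED_n\le2^p. \tag{16}$$

**Step 4. The effect of a trigger.** In Steps 4–7 we fix $k$ and write $L=L_k$ and $\zeta=\zeta_k$. A quantity is *negligible* if it is $O(L^{-A})$ for every $A$. Wires and triggers of stages below $k-1$ do not meet $\Pi_k$, so $|E\cap\Pi_k|$ is negligible. By (14), so is the contribution of any subset of $E\cap\Pi_k$ to $\Phi_n$.

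Call a time $n\le H_k$ *clean* if no background box meeting $\Pi_k$ occurs among the first $n$ draws. Let $n$ be clean and let $G\subset Z_l$ be a block, where $l\in\{k,k+1\}$. Every wire contains $G$ or is disjoint from its interior. Hence there are numbers $y=y_n(G)$ and $z=z_n(G)$ such that, outside $E$,

$$e_n=y\ \text{ on }G\setminus(P_G\cup R_G),\qquad e_n=y+\rho_l\ \text{ on }P_G,\qquad e_n=y+z\ \text{ on }R_G.$$

The number $z$ changes only when $R_G$ is drawn as a trigger. Since $\|e_n\|\le2$,

$$|y|\le CL^{-1/p}\le L^{-\gamma}\rho_l. \tag{17}$$

Call $G$ *closed* if it contains a trigger that has already been drawn, and *open* otherwise. We claim that $B=B_n(G):=\Phi_n(P_G\cup R_G)$ satisfies $V_l/(2K_l)\le B\le2V_lK_l$, and that

$$B=(1+o(1))V_l\ \text{ if $G$ is open},\qquad L_l^sB^{1-s}\ge S_lK_l^{|1-s|/2}\ \text{ if $G$ is closed}. \tag{18}$$

In proving this we omit the subscripts $l$ and $G$ from $U,V,K,\rho,\varepsilon,P,R$. By (17), $\Phi_n(P)=U(1+O(L^{-\gamma}))$. If $G$ is open, then also $\Phi_n(R)=(V-U)(1+O(L^{-\gamma}))$. Since $K=L^{o(1)}$, the claim follows for open blocks.

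Suppose a copy $\widetilde R$ is drawn when the residual is $e$. The unpenalized weight satisfies $\int_{\widetilde R}\psi(e-\beta^0)\,dx=0$. Applying (14) to $e-\beta^0\mathbf 1_{\widetilde R}$ on $E\cap\widetilde R$, we see that $\beta^0-y-z$ is negligible. The actual weight lies between $0$ and $\beta^0$. Therefore

$$\text{each draw of }R\text{ replaces }z\text{ by a convex combination of }z\text{ and a number }O(L^{-1/p}). \tag{19}$$

Let $p<2$. At the first draw $z=\rho$ and $|\beta|\le2\rho$. By (10), the new value of $z$ satisfies

$$|R|\,|y+z|^{p-1}\le C\rho^{q-1}|R|^{q/p}=C\varepsilon^{q/p-1}|R|\rho^{p-1}.$$

Thus $|z|\le C\varepsilon^{s(q/p-1)}\rho$, and (19) preserves this bound. Consequently $|\Phi_n(R)|\le C\varepsilon^{q/p-1}V=o(U)$, and $B=(1+o(1))V/K$. Since $s>1$, the claim follows.

Let $p>2$. At the first draw $z=-\rho$, and $\varphi=\int_{\widetilde R}\psi(e)\,dx=-(1+o(1))\varepsilon/\rho$. By (7) and (9), $\beta<0$ and

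$$|\beta|\ge c|\varphi||R|^{-2/p}\ge c\varepsilon\rho.$$

By (19), from then on $-(1-c\varepsilon)\rho\le z\le CL^{-1/p}$. Since $\varepsilon=L^{-o(1)}$, this gives $c\varepsilon U\le B\le2U$. In particular $B\ge VK^{1/2}$. Since $s<1$, the claim follows again.

**Step 5. The weights of the wires.** Let $v_n$ be the maximum of $|\Phi_n(W)|$ over the wires $W$ of stages $k$ and $k+1$. Call a clean time *calm* if $v_n\le V_kK_k^{-2}$, and *rough* otherwise.

Let $G$ be a block of $Z_k\cup Z_{k+1}$ other than the buffer of $Z_k$. Up to a bounded function supported in $X_k\cup X_{k+1}$, its indicator is a signed sum of at most three of these wires. For a block that is not a buffer, take the short wire starting at its left end, and subtract the one starting at its right end if there is one. For the buffer of $Z_{k+1}$, take a long wire of stage $k$, and subtract both the short wire with the same left end and the first short wire of stage $k+1$.

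By (14), it follows that $|\Phi_n(G)|\le3v_n+Ck$. So at a clean time

$$(1+o(1))|G|\psi(y)=-B+O(v_n+k).$$

At a calm time $v_n+k=o(B)$, and at a rough time $B\le L^{o(1)}v_n$. Using $s(p-2)=1-s$, we obtain

$$|y|\asymp(B/|G|)^s,\qquad|G||y|^{p-2}\asymp|G|^sB^{1-s}\qquad(n\text{ calm}), \tag{20}$$

$$|y|\le L^{o(1)}(v_n/L)^s\qquad(n\text{ rough}). \tag{21}$$

Suppose that $n$ is clean and draw $n+1$ is a wire of stage $k$ containing $G$. Write $\beta=\beta_{n+1}$. By (7),

$$c|G|(|y|+|\beta|)^{p-2}\beta^2\le\Delta_{n+1}\le p|\beta|(v_n+1).$$

Hence $|\beta|\le\max\{|y|,\,C((v_n+1)/|G|)^s\}$. At a calm time this maximum is $|y|$, and (20) gives

$$\Delta_{n+1}\ge c\,|G|^sB_n(G)^{1-s}\beta_{n+1}^2\qquad(n\text{ calm}). \tag{22}$$

At a rough time, (21) gives $|\beta|\le L^{o(1)}(v_n/L)^s$. Moreover, a wire attaining $v_n$ has length $L^{1+o(1)}$, and by (15) it is drawn with probability $L^{-o(1)}$. Thus (9) yields

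$$D_n\ge L^{-o(1)}\big(v_nL^{-1/p}\big)^{r'}.$$

Since $v_n\ge L^{\alpha-o(1)}$ and $r'>s$, we have $|\beta|/D_n\le L^{r'(1/p-\alpha)+\alpha-\sigma+o(1)}$. The first inequality in (13) now gives

$$|\beta_{n+1}|\le L^{-\gamma}D_n,\qquad D_n\ge1/S_k\qquad(n\text{ rough}). \tag{23}$$

The second bound does not depend on draw $n+1$.

**Step 6. Unequal cells cause a decrease of the error.** Let $j$ be a phase of stage $k$. Let $\mathcal A_{j,n}$ be the event that $n$ is clean, all blocks contained in the wires of phase $j$ are open at time $n$, and $|\Phi_n(I_j)-\Phi_n(J_j)|>\zeta$. We claim that

$$D_n\ge c\,\zeta^3w_j/S_{k+1}=c\,\pi_j/\zeta\qquad\text{on }\mathcal A_{j,n}. \tag{24}$$

At rough times this follows from (23), so let $n$ be calm. One of the four wires of phase $j$, say $W$, has $|\Phi_n(\widetilde W)|\ge\zeta/5$ for all of its copies. Apply (8) with $h=\mathbf 1_{\widetilde W}$ and with $\tau$ of the same sign as $\Phi_n(\widetilde W)$, where

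$$|\tau|=\zeta^2/S_{k+1}=L^{-\sigma+o(1)}.$$

In each block of $W$, (18) and (20) give $|y|=L^{\alpha-\sigma+o(1)}\ge|\tau|$ and $|G||y|^{p-2}\le CS_{k+1}$. So the sets $G\setminus(P_G\cup R_G\cup E)$ together contribute at most

$$Ck^9S_{k+1}\tau^2=o(\zeta|\tau|)$$

to $Q(e_n,\tau h)$.

The rest of $\widetilde W$ has measure at most $L^{\alpha p+o(1)}$. By (5), it contributes at most $(|\tau|L^{\alpha+o(1)})^r$. The penalty is at most $(|\tau|L^{1/p+o(1)})^q$. Both quantities are at most $L^{-\gamma}|\tau|$, by the second and third inequalities in (13).

Thus $\Delta_{n+1}\ge c\zeta|\tau|$ whenever $W$ is drawn. This happens with probability $w_j$, which proves (24).

**Step 7. Each stage succeeds with high probability.** Let $\mathcal G_k$ be the event that the following three statements hold, with a suitable constant $C$.

(a) All times $n\le H_k$ are clean, and $T_{j-1}<T_j\le H_k$ for all phases $j$ of stages $k$ and $k+1$.

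(b) For each phase $j$ of stage $k$, we have $\sum|\beta_n|\le C\zeta$. The sum is over the times $n\le H_k$ outside $(T_{j-1},T_j]$ at which a long wire of phase $j$ is drawn.

(c) For each phase $j$ of stage $k$, we have $|\Phi_{T_j}(I_j)-\Phi_{T_j}(J_j)|\le\zeta$.

We show that

$$\mathbb P(\mathcal G_k)\ge1-Ck^9e^{-k}. \tag{25}$$

By the choice of the background, the first part of (a) fails with probability at most $\zeta$. By (15), the phases in (a) satisfy $\mathbb P(T_j<T_{j-1})\le\zeta^8$ and $\mathbb ET_j=1/\pi_j\le S_ke^{Ck^{11}}\le\zeta H_k$. Hence (a) fails with probability at most $Ck^9\zeta$.

Next we bound the probability that (a) holds and (b) fails for a given $j$. By (16), $\sum D_n\le1/\zeta$ except with probability $C\zeta$. In that case, by (23), the draws that follow rough times contribute at most $L^{-\gamma}/\zeta\le\zeta$ to the sum in (b).

Let $N_j$ count the draws of long wires of phase $j$ before $T_{j-1}$. Then $N_1=0$, and for $j>1$ we have $\mathbb EN_j=2w_j/\pi_{j-1}\le2\zeta^4S_{k+1}$. So $N_j\le\zeta^2S_{k+1}$ except with probability $2\zeta^2$. Apply (22) with the buffer of $Z_{k+1}$, which is always open. By (16), (18) and the Cauchy–Schwarz inequality, those of these draws that follow calm times contribute at most

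$$C(N_j/S_{k+1})^{1/2}\le C\zeta.$$

After $T_j$, apply (22) with the closed block $G_j'$. In the same way, the draws in $(T_j,H_k]$ that follow calm times contribute at most

$$C\Big(\frac{H_k}{S_kK_k^{|1-s|/2}}\Big)^{1/2}\le\zeta.$$

This last inequality is where $s\ne1$, that is, $p\ne2$, is essential.

Finally, suppose that (a) holds and (c) fails for $j$. A trigger does not change the residual on the sites, so $\mathcal A_{j,n}$ occurs for $n=T_j-1$. The event $\mathcal A_{j,n}$ depends only on the first $n$ draws. By (24) and (16), the probability in question is therefore at most

$$\sum_n\pi_j\,\mathbb P(\mathcal A_{j,n})\le C\zeta\sum_n\mathbb ED_n\le C\zeta.$$

Summing over the phases proves (25).

**Step 8. The effect of a successful stage.** Assume $\mathcal G_k$ and let $n\le H_k$. For a phase $j$ of stage $k$, let $\eta_j(n),\eta_j'(n)$ be the total weights given to its short wires up to time $n$. Let $\omega_j(n),\omega_j'(n)$ be those of the corresponding long wires. Outside $E$, these four wires contribute to $f_n$ the function

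$$\omega_j(\mathbf 1_{I_j}-\mathbf 1_{J_j})+(\omega_j+\omega_j')\mathbf 1_{[x_j',\xi_j']}+(\eta_j+\omega_j)\mathbf 1_{[\min G_j,x_j]}+(\eta_j'+\omega_j')\mathbf 1_{[\min G_j',x_j']}.$$

Each of the last two coefficients is the difference of the values of $y$ in two adjacent blocks. By (17), it is $O(L_k^{-1/p})$.

The sum of $\omega_j+\omega_j'$ over the stage equals $-y$ in the buffer of $Z_{k+1}$, so it is also $O(L_k^{-1/p})$ at every time $n\le H_k$. By (b), the $j$-th term of this sum has total variation $O(\zeta_k)$ outside $(T_{j-1},T_j]$. During that time interval all the other terms together vary by $O(k^9\zeta_k)$, so the $j$-th term changes by $O(k^9\zeta_k)$ as well. Hence $|\omega_j(n)+\omega_j'(n)|\le Ck^9\zeta_k$ for all $n\le H_k$.

We conclude that, uniformly outside $E$, the wires of stage $k$ contribute to $f_n$ the function

$$\sum_{j\text{ in stage }k}\omega_j(n)(\mathbf 1_{I_j}-\mathbf 1_{J_j})+O(k^{18}\zeta_k),\qquad n\le H_k. \tag{26}$$

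Moreover, (b) gives

$$\omega_j(n)=O(\zeta_k)\quad(n\le T_{j-1}),\qquad\omega_j(n)=\omega_j(T_j)+O(\zeta_k)\quad(T_j\le n\le H_k). \tag{27}$$

**Step 9. A pulse survives.** Fix a track $i$, and assume that $\mathcal G_k$ holds for all $k\ge\max\{i-1,k_0\}$. Define

$$h_j=f-\sum_l\omega_l(T_l)(\mathbf 1_{I_l}-\mathbf 1_{J_l}),$$

where $l$ runs over the phases of track $i$ with $l\le j$.

Let $j$ be a phase of track $i$ in stage $k\ge i$. Up to time $T_j$, only wires of stages $k-1$, $k$ and $k+1$ change the residual on $X_k\cup X_{k+1}$. By (a), the trigger times of these stages are in order, and $T_j$ lies in the range where (26) and (27) hold for each of them. Stage $k-1$ is simply absent if $k=k_0$. Therefore

$$e_{T_j}=h_j+O(k^{18}\zeta_k)\qquad\text{on }(X_{k,i}\cup X_{k+1,i})\setminus E. \tag{28}$$

Since $m_{k-1}$ divides $m_k$, the function $h_j$ is constant on $I_j$ and on $J_j$. Its two values are $O(m_k)$, by (28) and $\|e_{T_j}\|\le2$. On an interval $[-M,M]$, both $\psi$ and its inverse are Hölder continuous, with a fixed exponent and with constants polynomial in $M$. So (c), (14) and (28) show that the two values differ by at most $Ce^{-ck}$.

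Now $h_j-h_{j-1}$ is a multiple of $\mathbf 1_{I_j}-\mathbf 1_{J_j}$. Thus, up to an error $Ce^{-ck}$ in $L^1$, the function $h_j$ arises from $h_{j-1}$ by averaging over $I_j\cup J_j$. Averaging is a linear contraction of $L^1$, so these errors at most add up.

Let $\ell_k$ be the $L^1(X_{k,i})$ distance between $h$ and the constant $a_i$ at the start of stage $k$. At that point $h=0$ on $X_{k+1,i}$. We have $\ell_i=0$, and Lemma 2.5 gives

$$\ell_{k+1}\le\ell_k+a_ik^{-2}+Ce^{-ck}.$$

At the last phase $j$ of track $i$ in stage $k$, (28) and $|X_{k+1,i}|=1$ give $\|e_{T_j}\|\ge a_i-\ell_{k+1}-o(1)$. Letting $k\to\infty$, we obtain

$$\lim_n\|e_n\|\ge a_i\Big(1-\frac1{i-1}\Big)-Ce^{-ci}. \tag{29}$$

By (25) and the Borel–Cantelli lemma, almost surely $\mathcal G_k$ holds for all large $k$. Then (29) applies to every large $i$, and its right-hand side is positive because $a_i=i^{-2}$. This proves the first assertion of the theorem.

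With probability at least $1-C\sum_{k\ge k_0}k^9e^{-k}$, all the events $\mathcal G_k$ hold, and (29) applies with $i=k_0$ and $a_i=1$. This probability, the right-hand side of (29) and $\|f\|$ all tend to $1$ as $k_0\to\infty$. Taking $k_0$ large proves the second assertion. □

Theorems 3.1 and 3.3 together give an exact criterion.

**Corollary 3.4** *Consider TDI networks in any fixed dimension, or RBF networks in dimension one. Rule (3) converges almost surely for every admissible activation, every randomly generated sequence and every target in $L^p$ if and only if (4) holds. In particular, the unpenalized rule has this property exactly when $p=2$, and the rule with a positive quadratic penalty has it exactly when $p\ge2$.*

**Remark 3.5** The failure in Theorem 3.3 is not caused by a shortage of units. Almost surely the sampled parameters are dense, so the sampled units span a dense subspace of $L^p$. For the same target and the same sequence of units, the penalty $\lambda\|\beta g_n\|^{\min\{p,2\}}$ gives almost sure convergence for any $\lambda>0$.

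## 4. Conclusion

Density of the hidden units does not by itself justify the random incremental construction. For TDI networks, error-minimizing output weights guarantee convergence in $L^p(\mathbb R^d)$, $1<p<\infty$, only when $p=2$. For other $p$, a power penalty of order $q>1$ restores the guarantee exactly when $q\le\min\{p,2\}$. For RBF networks this condition is sufficient in every dimension and necessary in dimension one.

The counterexamples use an indicator activation and a specially constructed sampling density. We have not determined whether the unpenalized rule can fail for a continuous activation such as the Gaussian, for standard sampling densities, or for RBF units when $d\ge2$.
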